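# One-sided bounds for fictitious domain discretizations of elliptic interface problems under a mesh ratio condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting spectrum of the modified augmented Lagrangian preconditioner of Benzi, Feder, Heltai and Mugnaioni is governed by a matrix $\mathsf{LA_2}$. We ask what its eigenvalues are, and find that the underlying fictitious domain method errs in a fixed direction once the background grid is finer than the immersed mesh by a fixed factor. We use lowest-order elements, a Cartesian grid on a box, polyhedral inclusions and exact integration. For rectangular immersed cells, the factor $4.17$ suffices in two dimensions and $6.11$ in three, whatever the number, shape and spacing of the inclusions. Each scaled eigenvalue of $\mathsf{LA_2}$ is then an upper bound for the corresponding min–max value of Poincaré's variational problem, and converges to it on shape-regular, quasi-uniform meshes. On such meshes, if the ratio condition holds with a margin and the inclusions conduct better than the background, the computed effective conductivity is a lower bound in two cases. The first is that of convex inclusions with a sufficiently large jump, at every mesh size. The second allows all shapes and jumps on sufficiently fine meshes, where we also find the exact order of the error.

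## 1. Introduction

This work concerns the sign of the discretization error for elliptic problems whose coefficient equals $\beta_2$ in a set of inclusions and takes a smaller value $\beta>0$ around them. Such problems describe composite materials and serve as models for fluid–structure interaction.

Fitted methods must mesh the region between the inclusions, which is costly when these are numerous, close together or moving. The fictitious domain method with distributed Lagrange multiplier (FD-DLM) [2, 4] covers the whole domain with a simple grid, meshes the inclusions separately, and ties the two solutions together with a multiplier. When the immersed and multiplier spaces coincide, its matrix is

$$
\begin{bmatrix}\mathsf A&0&\mathsf C^T\\0&\mathsf A_2&-\mathsf M\\ \mathsf C&-\mathsf M&0\end{bmatrix}.\tag{1}
$$

Here $\mathsf A$ and $\mathsf A_2$ are stiffness matrices with coefficients $\beta$ and $\beta_2-\beta$, $\mathsf M$ is the immersed mass matrix, and $\mathsf C$ couples the meshes.

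Benzi, Feder, Heltai and Mugnaioni [3] introduced augmented Lagrangian (AL) preconditioners for (1). They showed that the limiting spectrum of their two-parameter modified preconditioner is determined by

$$
\mathsf{LA_2},\qquad \mathsf L:=\mathsf M^{-1}\mathsf C\mathsf A^{-1}\mathsf C^T\mathsf M^{-1},
$$

and estimated the size of this matrix by scaling. Feder [10] has since constructed a block-diagonal preconditioner that is robust in the jump under a mesh ratio condition, with constants depending on the geometry. These results, like the error estimates in [1, 2, 4], hold up to multiplicative constants. We ask a finer question: *what do the eigenvalues of $\mathsf{LA_2}$ approximate, and from which side?*

A preferred side is not to be expected. Discretizing the two primal spaces stiffens the problem, while discretizing the multiplier softens it. Guaranteed bounds from the soft side usually require equilibrated fluxes [20, 23], explicit correction terms [8, 17], or the Hashin–Shtrikman principle with the exact Green operator [7, 14]. A Galerkin approximation of that operator perturbs the Hashin–Shtrikman bound in the wrong direction. Moreover, the continuous counterpart of $\mathsf{LA_2}$ turns out to be Poincaré's variational problem [6, 16], for which even convergence is delicate. It is a transmission problem with a sign-changing coefficient, and the analysis of standard finite elements in [5] requires locally symmetric meshes at the interface.

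Our results assume that the meshes are *admissible* in the sense of Section 3. For rectangular immersed cells, this holds when $H\ge4.17h$ in two dimensions and $H\ge6.11h$ in three, where $h$ is the longest background edge and $H$ the shortest immersed edge.

First, we show that $(\beta\mathsf L)^{-1}$ is bounded by the exact extension energy, with constant one (Theorem 1). Second, we deduce that the eigenvalues of $\mathsf{LA_2}$ give guaranteed one-sided bounds for Neumann–Poincaré eigenvalues, which converge on regular mesh families (Theorem 2). This locates the limiting spectrum of the modified preconditioner, and gives a solver whose rate does not depend on the number of well-separated inclusions of a given shape.

Third, when admissibility holds with a margin, we prove that the unmodified method underestimates the effective conductivity. For convex inclusions with regular meshes and large jumps, this is true at every mesh size, however small the gaps (Theorem 3). For general polyhedral inclusions and all jumps, it is true on fine regular meshes, and the error has exact order $\beta(1-\beta/\beta_2)^2H$ (Theorem 4). To our knowledge, these are the first one-sided bounds for FD-DLM.

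Mesh ratio conditions are a classical route to inf-sup stability [11], and our test functions are the element bubbles of a posteriori analysis [22]. The new observation is that the energy which a discrete multiplier spends on these bubbles can pay for the entire Galerkin error of the background grid.

Section 2 sets up the problem and Section 3 proves the comparison inequality. Section 4 contains the spectral analysis, Section 5 treats the effective conductivity, and Section 6 concludes. The constants are computed in the Appendix.

## 2. Elliptic interface problem and fictitious domain discretization

### 2.1. Notation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be an open box. The immersed domain $\Omega_2$ is the union of $N$ Lipschitz polygons or polyhedra $D_1,\dots,D_N$ with connected boundaries. Their closures are disjoint and contained in $\Omega$. We put $\Gamma=\partial\Omega_2$, $\delta=\beta_2-\beta>0$, and

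$$
V=H^1_0(\Omega),\qquad V_2=H^1(\Omega_2),\qquad \Lambda=V_2^*.
$$

We write $\|\cdot\|_0$ for the $L^2$ norm and $|\cdot|_1$ for the $H^1$ seminorm, showing the domain when needed. Elements of $\Lambda$ act on functions on $\Omega$ by restriction. Those that annihilate the indicator functions $1_{D_j}$ form the subspace $\Lambda^0$.

For a subspace $X$ of $V$ or of $V_2$, let

$$
\|\mu\|_{X'}=\sup\{\langle\mu,x\rangle: x\in X,\ |x|_1\le1\},
$$

with the seminorm taken over $\Omega$ or $\Omega_2$, respectively. By the extension theorem and Poincaré's inequality,

$$
\|\mu\|_{V'}\le\|\mu\|_{V_2'}\le C(\Omega,\Omega_2)\|\mu\|_{V'}\qquad\forall\mu\in\Lambda^0.\tag{2}
$$

Matrices and coefficient vectors are set in sans serif, and $\succeq$ is the order of symmetric matrices.

### 2.2. Elliptic interface problem

For $\xi\in\mathbb R^d$, let $\ell(x)=\xi\cdot x$.

**Problem 1.** Find $(u,u_2,\lambda)\in(\ell+V)\times V_2\times\Lambda$ such that

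$$
\begin{aligned}
\beta(\nabla u,\nabla v)_\Omega+\langle\lambda,v\rangle&=0&&\forall v\in V,\\
\delta(\nabla u_2,\nabla w)_{\Omega_2}-\langle\lambda,w\rangle&=0&&\forall w\in V_2,\\
\langle\mu,u-u_2\rangle&=0&&\forall\mu\in\Lambda.
\end{aligned}
$$

The function $u$ minimizes $\mathcal J(v)=\beta|v|_{1,\Omega}^2+\delta|v|_{1,\Omega_2}^2$ over $\ell+V$. The minimum $\mathcal E=|\Omega|\,\xi\cdot\beta^{\rm eff}\xi$ defines the effective conductivity under affine boundary data. We have $\lambda\in\Lambda^0$. Since $u$ is harmonic in $\Omega_2$, the multiplier $\lambda$ vanishes on $H^1_0(\Omega_2)$.

For $w\in V_2$, define the extension energy

$$
e(w)=\min\{|v|_{1,\Omega}^2: v\in V,\ v|_{\Omega_2}=w\}.
$$

Its bilinear form $e(\cdot,\cdot)$ is an equivalent inner product on $V_2$, with dual norm $\|\cdot\|_{V'}$. The min–max values of Poincaré's variational problem are

$$
t_j=\inf_{\substack{X\subset V_2\\ \dim X=j}}\ \max_{0\ne w\in X}\frac{|w|_{1,\Omega_2}^2}{e(w)}.\tag{3}
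$$

They satisfy $0=t_1=\dots=t_N<t_{N+1}\le\dots\le1$. Their limit $t_\infty$ is the bottom of the essential spectrum, and those below $t_\infty$ are eigenvalues.

Let $\mathcal S\phi\in V$ be the single layer potential defined by $(\nabla\mathcal S\phi,\nabla v)_\Omega=\int_\Gamma\phi v$ for $v\in V$. Its outward normal derivative, taken from inside $\Omega_2$, is $\mathcal N\phi=(\frac12-\mathcal K^*)\phi$, where $\mathcal K^*$ is the Neumann–Poincaré operator built from the Green function of $\Omega$. The numbers $\frac12-t_j$ are the max–min values of $\mathcal K^*$ in the energy inner product [6, 16].

### 2.3. Finite element discretization

Let $V_h\subset V$ be the $\mathcal Q^1$ space, of dimension $n$, on a tensor-product grid with longest edge $h$. Each inclusion carries a conforming mesh, either of rectangular cells with $\mathcal Q^1$ elements or of simplices with $\mathcal P^1$ elements. Its position and orientation relative to the grid are arbitrary.

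These meshes define $V_{2,h}=\Lambda_h\subset V_2$, of dimension $m$, and $H$ denotes their shortest edge. Discrete multipliers act through the $L^2(\Omega_2)$ inner product, which we integrate exactly. We put $\Lambda_h^0=\Lambda_h\cap\Lambda^0$, and denote by $P$ the $L^2(\Omega_2)$ projection onto $V_{2,h}$.

**Problem 2.** Find $(u_h,u_{2,h},\lambda_h)\in(\ell+V_h)\times V_{2,h}\times\Lambda_h$ satisfying the equations of Problem 1 for all $(v,w,\mu)\in V_h\times V_{2,h}\times\Lambda_h$.

The matrix of Problem 2 is (1). We have $u_{2,h}=Pu_h$, and $u_h$ attains

$$
\mathcal E_h=\min_{v\in\ell+V_h}\bigl(\beta|v|_{1,\Omega}^2+\delta|Pv|_{1,\Omega_2}^2\bigr).
$$

We call a family of immersed meshes *regular* if it is shape-regular and quasi-uniform. This is assumed only where stated. For such families it is standard that

$$
\|w-Pw\|_0\le CH|w|_1,\qquad |Pw|_1\le C_P|w|_1,\qquad Pw\to w\ \text{ in }V_2\text{ as }H\to0.\tag{4}
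$$

## 3. Comparison with the exact extension energy

Let $\mathcal B=\bigoplus_KH^1_0(K)$, where $K$ runs over the immersed cells. This is a subspace of both $V$ and $V_2$.

For $\mu\in\Lambda^0$, let $y_\mu$ solve $(\nabla y_\mu,\nabla w)_{\Omega_2}=\langle\mu,w\rangle$ for all $w\in V_2$. Galerkin orthogonality gives

$$
\sigma(\mu)^2:=\|\mu\|_{V_2'}^2-\|\mu\|_{V_{2,h}'}^2=\min_{w\in V_{2,h}}|y_\mu-w|_1^2.\tag{5}
$$

Thus $\sigma$ is a seminorm bounded by $\|\cdot\|_{V_2'}$. Let $c_0,c_1,c_2$ be the best constants in

$$
\|\mu\|_{V'}^2-\|\mu\|_{V_h'}^2\le c_0^2\|\mu\|_0^2,\qquad
\|\mu\|_{\mathcal B'}\ge c_1\|\mu\|_0,\qquad
\sigma(\mu)\le c_2\|\mu\|_0,\tag{6}
$$

where $\mu\in\Lambda_h$ in the first two inequalities and $\mu\in\Lambda_h^0$ in the third. We call the meshes **admissible** if $c_0\le c_1$.

The next lemma is proved in the Appendix. The value $h/\pi$ is classical in two dimensions [18].

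**Lemma 1 (Values of the constants).** Let $\rho_d=\pi^{-1}\bigl(60d\,(10/7)^{d-1}\bigr)^{1/2}$, so that $\rho_2<4.17$ and $\rho_3<6.11$.

1. We have $c_0\le h/\pi$.
2. For rectangular cells, $c_1\ge H/(\pi\rho_d)$. For simplices, $c_1$ is at least a constant $c(d)>0$ times the smallest inradius.
3. If every $D_j$ is a box divided into cubes of edge $H$, then $c_2\le H/\pi$. If every $D_j$ is convex and the meshes are regular, then $c_2\le CH$, where $C$ depends only on the mesh regularity.

In particular, rectangular meshes are admissible whenever $H\ge\rho_dh$.

Let $\mathsf E$ be the Gram matrix of $e$ in the basis of $V_{2,h}$. If $\mu\in\Lambda_h$ has moment vector $\mathsf p$, that is, $\mathsf M$ times its coefficient vector, then

$$
\|\mu\|_{V_h'}^2=\beta\,\mathsf p^T\mathsf L\mathsf p,\qquad
\|\mu\|_0^2=\mathsf p^T\mathsf M^{-1}\mathsf p,\qquad
\sup_{0\ne w\in V_{2,h}}\frac{(\mu,w)^2}{e(w)}=\mathsf p^T\mathsf E^{-1}\mathsf p.\tag{7}
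$$

When $\mathsf L$ is invertible, the discrete extension energy of $w\in V_{2,h}$ is

$$
e_h(w):=\mathsf w^T(\beta\mathsf L)^{-1}\mathsf w
=\min_{\substack{v\in V_h\\ Pv=w}}|v|_1^2
=\max_{\mu\in\Lambda_h}\bigl(2(\mu,w)-\|\mu\|_{V_h'}^2\bigr).\tag{8}
$$

**Theorem 1 (Comparison inequality).** For every pair of meshes,

$$
\beta\mathsf L\succeq\mathsf E^{-1}+(c_1^2-c_0^2)\,\mathsf M^{-1}.
$$

If the meshes are admissible, then $\mathsf L$ is positive definite and $e_h(w)\le e(w)$ for all $w\in V_{2,h}$.

*Proof.* Let $Y\subset V$ consist of the minimal extensions of the functions in $V_{2,h}$. On each immersed cell, a function in $Y$ is affine, or multilinear in orthonormal coordinates, and hence harmonic. Therefore $Y$ and $\mathcal B$ are orthogonal for $(\nabla\cdot,\nabla\cdot)_\Omega$. Bessel's inequality and (6) give, for $\mu\in\Lambda_h$,

$$
\|\mu\|_{V_h'}^2+c_0^2\|\mu\|_0^2\ge\|\mu\|_{V'}^2
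\ge\|\mu\|_{Y'}^2+\|\mu\|_{\mathcal B'}^2
\ge\|\mu\|_{Y'}^2+c_1^2\|\mu\|_0^2.
$$

Since $\|\mu\|_{Y'}^2$ is the supremum in (7), this is the matrix inequality. If $c_0\le c_1$, then $\beta\mathsf L\succeq\mathsf E^{-1}$, and inversion gives $(\beta\mathsf L)^{-1}\preceq\mathsf E$. ∎

**Remark 1 (Ratio two is not enough).** Take $\Omega=(-2,2)^d$ with $h=1$, let $\Omega_2=(-1,1)^d$ be a single cell, and let $w=x_1\cdots x_d$. Here $P$ maps $V_h$ onto $V_{2,h}$, so $\mathsf L$ is invertible. The unique minimizer $v$ in (8) is odd in each variable. On $\Omega_2$ it is therefore a multiple of $w$, and $Pv=w$ forces $v=w$ there.

If $v$ were harmonic outside $\overline\Omega_2$, it would be a single multilinear polynomial there, vanishing on $\partial\Omega$. This is impossible, so $e_h(w)>e(w)$. The best universal ratio for rectangular cells thus lies between $2$ and $\rho_d$.

## 4. Spectral analysis of $\mathsf{LA_2}$

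Write $\mathsf A_2=\delta\mathsf K$, and let $t_{h,1}\le\dots\le t_{h,m}$ be the eigenvalues of $(\beta/\delta)\mathsf{LA_2}=\beta\mathsf{LK}$. They depend on neither $\beta$ nor $\beta_2$.

**Theorem 2 (One-sided spectral approximation).** For every admissible pair of meshes,

$$
t_{h,j}\ge t_j,\qquad j=1,\dots,m.
$$

Along any sequence of admissible pairs with regular immersed meshes and $H\to0$, we have $t_{h,j}\to t_j$ for each fixed $j$.

*Proof.* The $t_{h,j}$ are the min–max values of $|w|_1^2/e_h(w)$ on $V_{2,h}$. By Theorem 1, this quotient is at least $|w|_1^2/e(w)$. As $V_{2,h}\subset V_2$, the inequality follows from (3).

For the convergence, fix $X\subset V_2$ of dimension $j$. For $x\in X$, put $\mu_x=e(x,\cdot)\in\Lambda$. For $\mu\in\Lambda_h$ we have $(\mu,Px)=(\mu,x)$ and $\|\mu\|_{V_h'}\le\|\mu\|_{V'}$. Hence (8) gives

$$
e_h(Px)\ge\max_{\mu\in\Lambda_h}\bigl(2(\mu,x)-\|\mu\|_{V'}^2\bigr)
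=e(x)-\min_{\mu\in\Lambda_h}\|\mu_x-\mu\|_{V'}^2.
$$

The last term tends to zero, because $L^2(\Omega_2)$ is dense in $\Lambda$ and $P$ converges strongly to the identity on $L^2(\Omega_2)$. Also $|Px|_1\to|x|_1$ by (4).

Both limits are uniform on the unit sphere of $X$. Thus $PX$ has dimension $j$ for small $H$, and $\limsup t_{h,j}\le\max_{x\in X}|x|_1^2/e(x)$. Taking the infimum over $X$ completes the proof. ∎

So $\frac12-t_{h,j}$ is a guaranteed lower bound for the $j$-th max–min value of $\mathcal K^*$. Admissible meshes never produce more eigenvalues below a level $\tau<t_\infty$ than the continuous problem has. We make no claim about spectral pollution above $t_\infty$.

### 4.1. Limiting spectrum of the modified preconditioner

With $\mathsf Q=\mathsf M^{-1}\mathsf C$, the augmented matrix of [3] is

$$
\mathcal A_{\gamma_1,\gamma_2}=
\begin{bmatrix}
\mathsf A+\gamma_1\mathsf Q^T\mathsf Q&-\gamma_1\mathsf Q^T&\mathsf C^T\\
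-\gamma_2\mathsf Q&\mathsf A_2+\gamma_2\mathsf I&-\mathsf M\\
\mathsf C&-\mathsf M&0
\end{bmatrix}.
$$

The modified preconditioner is its block upper triangle, with $-\gamma_1^{-1}\mathsf M^2$ as the last diagonal block. Let $m_i$ be the number of nodes of $D_i$.

**Corollary 1 (Cluster and outliers).** Fix admissible meshes and let $\gamma_1\to\infty$, $\gamma_2\to0^+$. Besides $n+m$ unit eigenvalues, the preconditioned matrix has $m-N$ eigenvalues converging to

$$
1+\frac{\beta}{\delta\,t_{h,j}}\in\Bigl(1,\ 1+\frac{\beta}{\delta\,t_j}\Bigr],\qquad j=N+1,\dots,m.
$$

The other $N$ equal $\beta\gamma_2^{-1}(\kappa_i+o(1))$, where the $\kappa_i>0$ are the eigenvalues of the matrix with entries $e_h(1_{D_i},1_{D_k})/\sqrt{m_im_k}$.

*Proof.* Put $\mathsf R=(\mathsf A_2+\gamma_2\mathsf I)^{-1}$ and $\mathsf F=(\mathsf I+\gamma_1\mathsf L)^{-1}$. By [3, Theorem 4 and the proof of Theorem 5], whose algebra does not use $N=1$, the remaining $m$ eigenvalues are those of

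$$
\mathsf Z=\mathsf I-\gamma_2\mathsf R+(\gamma_1+\gamma_2)\mathsf{RF}-\mathsf F
=\mathsf R(\mathsf I+\mathsf A_2\mathsf L)(\mathsf L+\gamma_1^{-1}\mathsf I)^{-1}.
$$

Thus $\mathsf Z^{-1}\to(\mathsf I+\mathsf{LA_2})^{-1}\mathsf{LA_2}$. This gives the finite limits, as in [3], and Theorem 2 bounds them. Also $\gamma_2\mathsf Z\to\Pi\mathsf L^{-1}$, where $\Pi$ is the orthogonal projector onto $\ker\mathsf K$. The nonzero eigenvalues of $\Pi\mathsf L^{-1}$ are the $\beta\kappa_i$. ∎

On admissible meshes, the single outlier noted in [3] therefore measures a capacity: $m\kappa_1=e_h(1)$ is a lower bound for the capacity $e(1)$ of $\Omega_2$ in $\Omega$. Under regular refinement, the right end of the cluster tends to $1+\beta/(\delta t_{N+1})$. For a planar rectangular inclusion $t_\infty=1/4$ [19], so this limit is at least $1+4\beta/\delta$.

### 4.2. Many inclusions

The outliers can be avoided by iterating on $\mathsf{LA_2}$ itself. For the right-hand side $(\mathsf f,\mathsf g,0)$, elimination in (1) gives

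$$
(\mathsf I+\mathsf{LA_2})\mathsf u_2=\mathsf Q\mathsf A^{-1}\mathsf f+\mathsf L\mathsf g.\tag{9}
$$

It suffices to solve (9) modulo $\ker\mathsf K$, since this determines $\lambda=\mathsf M^{-1}(\mathsf A_2\mathsf u_2-\mathsf g)$, then $\mathsf u$, and finally $\mathsf u_2=\mathsf{Qu}$. Each product with $\mathsf L$ costs one Poisson solve on the box and two mass solves. This is a non-matching analogue of the fitted-mesh approach of [12].

**Corollary 2 (Convergence of conjugate gradients).** Let the meshes be admissible, with $|Pw|_1\le C_P|w|_1$ on $V_2$. On $\mathbb R^m/\ker\mathsf K$ with the $\mathsf K$ inner product, the matrix in (9) is self-adjoint and positive definite. Its condition number is at most

$$
\frac{\beta+\delta C_P^2}{\beta+\delta t_{N+1}}\le\frac{C_P^2}{t_{N+1}}.
$$

Suppose also that the $\overline D_j$ have disjoint neighborhoods $U_j\subset\Omega$, and that every $w\in H^1(D_j)$, minus a suitable constant, extends to $v\in H^1_0(U_j)$ with $|v|_1^2\le C_E|w|_1^2$. Then the condition number is at most $C_P^2C_E$.

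*Proof.* The matrix $\mathsf K(\mathsf I+\delta\mathsf{LK})$ is symmetric, and the eigenvalues on the quotient are $1+\delta t_{h,j}/\beta$ for $j>N$. The nonzero $t_{h,j}$ are stationary values of $|Pv|_{1,\Omega_2}^2/|v|_{1,\Omega}^2$ on $V_h$, so they are at most $C_P^2$. Theorem 2 bounds them below by $t_{N+1}$.

For the last assertion, every subspace of dimension $N+1$ contains some $w\ne0$ that is $e$-orthogonal to all $1_{D_j}$. For a suitable locally constant $c$, we then have $e(w)\le e(w-c)\le C_E|w|_1^2$. Hence $t_{N+1}\ge1/C_E$. ∎

Both $C_P$ and $C_E$ are maxima of scale-invariant constants of single inclusions. For similar copies of one pair $(D_j,U_j)$ with regular meshes, the bound is therefore independent of $N$, of the mesh sizes and of the jump.

## 5. Lower bounds for the effective conductivity

For $\mu\in\Lambda^0$, put

$$
\|\mu\|_S^2=\frac{\|\mu\|_{V'}^2}{\beta}+\frac{\|\mu\|_{V_2'}^2}{\delta},\qquad
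R(\mu)=\frac{\|\mu\|_{V'}^2-\|\mu\|_{V_h'}^2}{\beta}+\frac{\sigma(\mu)^2}{\delta}.
$$

We first separate the softening and stiffening parts of the error.

**Lemma 2 (Energy identity).** For every pair of meshes,

$$
\mathcal E-\mathcal E_h=\min_{\mu\in\Lambda_h^0}\bigl(\|\lambda-\mu\|_S^2-R(\mu)\bigr),\tag{10}
$$

and the minimum is attained at $\lambda_h$. Moreover,

$$
c_1\|\mu\|_0\le\|\lambda-\mu\|_{V'}\le\|\lambda-\mu\|_{V_2'}\qquad\forall\mu\in\Lambda_h^0.\tag{11}
$$

*Proof.* Consider the Lagrangian $\beta|v|_1^2+\delta|w|_1^2+2\langle\mu,v-w\rangle$ with $\mu\in\Lambda^0$. Since $\ell$ is harmonic, its minimum over $(\ell+V)\times V_2$ is

$$
\mathcal D(\mu)=\beta|\ell|_{1,\Omega}^2+2\langle\mu,\ell\rangle-\|\mu\|_S^2.
$$

This is the Hashin–Shtrikman functional [14] for the polarization $\nabla y_\mu$. Problem 1 describes a saddle point of the Lagrangian, so $\mathcal D$ attains its maximum $\mathcal E$ at $\lambda$. Hence $\mathcal D(\mu)=\mathcal E-\|\lambda-\mu\|_S^2$.

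The minimum over $(\ell+V_h)\times V_{2,h}$ is $\mathcal D(\mu)+R(\mu)$. By Problem 2, its maximum over $\Lambda_h^0$ is $\mathcal E_h$, attained at $\lambda_h$. This proves (10).

Finally, $\lambda$ vanishes on $\mathcal B$, so $\|\lambda-\mu\|_{V'}\ge\|\mu\|_{\mathcal B'}$. Now (11) follows from (6) and (2). ∎

### 5.1. Large jumps

**Theorem 3 (Guaranteed lower bound).** Assume that

$$
q^2:=\frac{\delta c_0^2+\beta c_2^2}{\beta_2\,c_1^2}<1.
$$

Then $\mathcal E_h\le\mathcal E$. More precisely, let $\Delta=\min_{\mu\in\Lambda_h^0}\|\lambda-\mu\|_S$ and $\mathrm{err}^2=\beta|u-u_h|_{1,\Omega}^2+\delta|u_2-u_{2,h}|_{1,\Omega_2}^2$. Then

$$
(1-q^2)\Delta^2\le\mathcal E-\mathcal E_h\le\Delta^2,\qquad
\frac{1-q}{1+q}\,\mathrm{err}^2\le\mathcal E-\mathcal E_h\le\frac{1+q}{1-q}\,\mathrm{err}^2.
$$

*Proof.* By (6) and (11), every $\mu\in\Lambda_h^0$ satisfies

$$
0\le R(\mu)\le\Bigl(\frac{c_0^2}{\beta}+\frac{c_2^2}{\delta}\Bigr)\|\mu\|_0^2
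=q^2\Bigl(\frac1\beta+\frac1\delta\Bigr)c_1^2\|\mu\|_0^2\le q^2\|\lambda-\mu\|_S^2.
$$

With (10), this gives the first pair of inequalities.

Let $(\hat u,\hat w)$ minimize the continuous Lagrangian at $\mu=\lambda_h$, and measure pairs in the seminorm $(\beta|v|_1^2+\delta|w|_1^2)^{1/2}$. The distance from $(\hat u,\hat w)$ to $(u,u_2)$ is $a=\|\lambda-\lambda_h\|_S$. The pair $(u_h,u_{2,h})$ is a Galerkin approximation of $(\hat u,\hat w)$, so their distance is $b=R(\lambda_h)^{1/2}\le qa$. Thus $a-b\le\mathrm{err}\le a+b$, while $\mathcal E-\mathcal E_h=a^2-b^2$. The second pair follows. ∎

For convex inclusions with regular meshes, Lemma 1 bounds $c_2/c_1$ in terms of the mesh regularity alone. If $c_0/c_1\le q_0<1$, the hypothesis therefore holds above a value of $\beta_2/\beta$ that depends only on $q_0$ and that regularity. For boxes divided into cubes of edge $H$,

$$
q^2\le\rho_d^2\Bigl(\frac{h^2}{H^2}+\frac{\beta}{\beta_2}\Bigr).
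$$

It then suffices that $H\ge6h$ and $\beta_2\ge36\beta$ in two dimensions, or $H\ge9h$ and $\beta_2\ge81\beta$ in three. The gaps between inclusions may be much smaller than $h$.

**Remark 2 (Admissibility alone is not enough).** Let $\Omega=(-2,2)^2$, $\xi=(1,0)$, and let $\Omega_2=(-1,1)\times(-r,r)$ be a single cell. Put $g(v)=\int_{\Omega_2}\partial_1v$. Expanding both energies about $\ell$ gives

$$
\mathcal E\le\mathcal J(\ell)-\frac{\delta^2}{\beta_2}\|g\|_{V'}^2,\qquad
\mathcal E_h\ge\mathcal J(\ell)-\frac{\delta^2}{\beta}\|g\circ P\|_{V'}^2.
$$

Here $g(Pv)=\int_{\Omega_2}3x_1v$, so $\|g\circ P\|_{V'}\le Cr$. Testing with a logarithmic cutoff centered at $(1,0)$ gives $\|g\|_{V'}\ge cr|\log r|^{1/2}$. For any fixed jump and small $r$, we thus have $\mathcal E_h>\mathcal E$ on every background grid.

### 5.2. Arbitrary jumps

On fine regular meshes, neither convexity nor a large jump is needed.

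**Theorem 4 (Sign and exact order of the error).** Fix $\Omega$, $\Omega_2$, a regular family of immersed meshes, and $q_0<1$. There are $H_0,c,C>0$, depending only on these data, with the following property. If $H\le H_0$ and $c_0\le q_0c_1$, then for all $\beta_2>\beta>0$ and all $\xi$,

$$
c\,\beta\Bigl(1-\frac{\beta}{\beta_2}\Bigr)^2H|\xi|^2\le\mathcal E-\mathcal E_h\le C\,\beta\Bigl(1-\frac{\beta}{\beta_2}\Bigr)^2H|\xi|^2.
$$

*Proof.* By homogeneity, take $\beta=|\xi|=1$. Put $s=1-1/\beta_2$, so that $\delta=s/(1-s)$.

*Step 1: a compact family of densities.* We use the following facts for a bounded Lipschitz domain with connected boundary and the free-space kernel.

- The operator $z-\mathcal K^*$ is invertible on $L^2$ of the boundary for $z>\frac12$ [9], and on its mean-zero subspace for $z=\frac12$ [21].
- The single layer potential maps $L^2$ of the boundary boundedly into $H^{3/2}$ of the domain [15, 21].

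The regular part of the Green function of $\Omega$, and the interactions between different inclusions, have smooth kernels. Hence $\mathcal S:L^2(\Gamma)\to H^{3/2}(\Omega_2)$ is bounded, and $T_s=(1-s)I+s\mathcal N$ is Fredholm of index zero on $L^2(\Gamma)$ for $s\in[0,1]$.

Let $L_0^2(\Gamma)$ consist of the densities with zero mean on each $\partial D_j$. This subspace is invariant and has finite codimension, so $T_s$ has index zero on it too. If $T_s\phi=0$ with $\phi\in L_0^2(\Gamma)$, pairing with $\mathcal S\phi$ gives

$$
(1-s)|\mathcal S\phi|_{1,\Omega}^2+s|\mathcal S\phi|_{1,\Omega_2}^2=0.
$$

Then $\mathcal S\phi$ is constant on each $D_j$, so $|\mathcal S\phi|_{1,\Omega}^2=\int_\Gamma\phi\,\mathcal S\phi=0$ and $\phi=0$. Thus $T_s$ is invertible on $L_0^2(\Gamma)$ for all $s\in[0,1]$.

Let $\mathbf n$ be the outward normal of $\Omega_2$. The densities $\phi=T_s^{-1}(\xi\cdot\mathbf n)$, for $s\in[0,1]$ and $|\xi|=1$, form a compact set $\Phi\subset L_0^2(\Gamma)\setminus\{0\}$. Substitution in Problem 1 shows that

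$$
u=\ell-s\,\mathcal S\phi,\qquad \partial_{\mathbf n}u_2=(1-s)\phi,\qquad \langle\lambda,w\rangle=s\int_\Gamma\phi w.
$$

*Step 2: the immersed approximation error.* Let $\varepsilon=\min_{w\in V_{2,h}}|u_2-w|_1$, so that $\sigma(\lambda)=\delta\varepsilon$ by (5). The best approximation error in $|\cdot|_1$ is $O(H^{1/2})$ on bounded subsets of $H^{3/2}(\Omega_2)$, and $O(H)$ for each function in the dense subspace $H^2(\Omega_2)$. It is therefore $o(H^{1/2})$ uniformly on compact subsets of $H^{3/2}(\Omega_2)$.

Modulo $V_{2,h}$, the function $u_2$ equals both $-s\mathcal S\phi$ and $(1-s)\mathcal S\mathcal N^{-1}\phi$. Hence $\varepsilon\le\min\{s,1-s\}\,\omega H^{1/2}$, where $\omega=\omega(H)\to0$ independently of $s$ and $\xi$. In particular,

$$
\varepsilon\le s\,\omega H^{1/2},\qquad\delta\varepsilon^2\le s^2\omega^2H.\tag{12}
$$

*Step 3: the multiplier error.* Let $\mu\in\Lambda_h^0$ and $a=\|\lambda-\mu\|_{V'}$. By compactness, there is a finite set of functions $g\in C_c^\infty(\Omega)$ such that each $\phi\in\Phi$ satisfies $\int_\Gamma\phi g\ge1$ for one of them. For that $g$, put

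$$
v=g\max\{0,\,1-\operatorname{dist}(\cdot,\Gamma)/H\}.
$$

Then $|v|_1\le CH^{-1/2}$ and $\|v\|_0\le CH^{1/2}$. By (11) and Lemma 1, $\|\mu\|_0\le Ca/H$. Hence

$$
s\le\langle\lambda,v\rangle\le a|v|_1+\|\mu\|_0\|v\|_0\le CaH^{-1/2}.\tag{13}
$$

*Step 4: the lower bound.* Since $\sigma$ is a seminorm, $\sigma(\mu)\le\|\lambda-\mu\|_{V_2'}+\delta\varepsilon$. Using (6), (11) and (2), we obtain

$$
\|\lambda-\mu\|_S^2-R(\mu)\ge(1-q_0^2)a^2-C\varepsilon a-\delta\varepsilon^2.
$$

By (12) and (13), the right-hand side is at least $(1-q_0^2-C\omega-C\omega^2)a^2$. For small $H$, this is at least $cs^2H$, uniformly in $\mu$. Now apply (10).

*Step 5: the upper bound.* Choose $\mu\in\Lambda_h^0$ to agree with $\lambda$ on $V_{2,h}$. Then $\langle\lambda-\mu,w\rangle=s\int_\Gamma\phi\,(w-Pw)$. The multiplicative trace inequality and (4) give

$$
b:=\|\lambda-\mu\|_{V_2'}\le CsH^{1/2}.
$$

Since $\lambda-\mu$ vanishes on $V_{2,h}$, we have $b=\sigma(\lambda-\mu)\le\sigma(\mu)+\delta\varepsilon$, and so $b^2-\sigma(\mu)^2\le2b\delta\varepsilon$. By (10), (2) and (12),

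$$
\mathcal E-\mathcal E_h\le b^2+2b\varepsilon\le Cs^2H.\qquad∎
$$

**Remark 3 (An enclosure from a single solve).** Let $\eta^2=\delta\bigl(|u_h|_{1,\Omega_2}^2-|u_{2,h}|_{1,\Omega_2}^2\bigr)$. Since $u$ minimizes $\mathcal J$,

$$
\eta^2=\mathcal J(u_h)-\mathcal E_h=\mathcal J(u-u_h)+(\mathcal E-\mathcal E_h).
$$

Under the hypotheses of Theorem 3 or Theorem 4, both terms on the right are nonnegative. Therefore

$$
\mathcal E_h\le\mathcal E\le\mathcal E_h+\eta^2,\qquad\mathcal J(u-u_h)\le\eta^2.
$$

For Problem 1, this is an a posteriori bound with constant one that needs no flux reconstruction.

## 6. Conclusions

Once the background grid is finer than the immersed mesh by a fixed factor, FD-DLM underestimates the energy needed to extend a function from the inclusions. The eigenvalues of $\mathsf{LA_2}$ then bound Neumann–Poincaré eigenvalues from one side. Under the further hypotheses of Section 5, a single solve encloses the effective conductivity.

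The results are analytical, and we report no computations. The required ratio is larger than those used in the experiments of [3], and its best value between $2$ and $\rho_d$ remains open. Inexact integration of the coupling term, curved cells and linear elasticity are natural next cases.

## Appendix. Proof of Lemma 1

*Part 1 and the box case of part 3.* Let $X$ be $H^1_0$ or $H^1$ of a box, and let $X_h\subset X$ be the $\mathcal Q^1$ space on a tensor-product grid with longest edge $h$. With $c=h/\pi$, we claim that

$$
F(v):=\min_{v_h\in X_h}\bigl(|v_h|_1^2+c^{-2}\|v-v_h\|_0^2\bigr)\le|v|_1^2\qquad\forall v\in X.\tag{14}
$$

In one dimension, take the nodal interpolant as $v_h$. Then $|v|_1^2=|v_h|_1^2+|v-v_h|_1^2$, and Wirtinger's inequality on each cell gives $\|v-v_h\|_0\le c|v-v_h|_1$.

In higher dimensions, choose in each direction $i$ an orthonormal basis of $L^2$ that begins with the one-dimensional Galerkin eigenfunctions. Let $a^i_k$ be their eigenvalues, and put $a^i_k=\infty$ for the other basis functions. The function $\varphi(a)=a/(1+c^2a)$, with $\varphi(\infty)=c^{-2}$, is subadditive on $[0,\infty]$. If $v_{\mathbf k}$ are the coefficients of $v$ in the product basis, minimizing coefficient by coefficient gives

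$$
F(v)=\sum_{\mathbf k}\varphi\Bigl(\sum_ia^i_{k_i}\Bigr)v_{\mathbf k}^2
\le\sum_i\sum_{\mathbf k}\varphi(a^i_{k_i})\,v_{\mathbf k}^2
\le\sum_i\|\partial_iv\|_0^2.
$$

The last step is the one-dimensional inequality, applied along lines and combined with Parseval's identity. This proves (14).

Let $v_h$ be the minimizer in (14). Writing $(\mu,v)=(\mu,v_h)+(\mu,v-v_h)$ and using the Cauchy–Schwarz inequality, we get

$$
(\mu,v)\le\bigl(\|\mu\|_{X_h'}^2+c^2\|\mu\|_0^2\bigr)^{1/2}|v|_1.
$$

On $\Omega$ this gives $c_0\le h/\pi$. Applying it on each box $D_j$ and summing the squared dual norms gives $c_2\le H/\pi$.

*Part 2.* On affine functions on $(-1,1)$, define a linear map $J$ by $J1=\frac32(1-x^2)$ and $Jx=\frac52x(1-x^2)$. Rescale to an interval of length $l$. Direct integration and parity give, for affine $p$ and $\tilde p$,

$$
(Jp,\tilde p)=(p,\tilde p),\qquad\|Jp\|_0^2\le\tfrac{10}7\|p\|_0^2,\qquad\|(Jp)'\|_0^2\le60\,l^{-2}\|p\|_0^2.
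$$

Equality holds for odd $p$. For constant $p$, the two factors are $6/5$ and $12\,l^{-2}$.

On each rectangular cell, put $b=(J\otimes\dots\otimes J)\mu$. Then $b\in\mathcal B$, $(\mu,b)=\|\mu\|_0^2$, and

$$
|b|_1^2\le60d\,(10/7)^{d-1}H^{-2}\|\mu\|_0^2.
$$

This gives $c_1\ge H/(\pi\rho_d)$.

On a simplex $K$ with inradius $r_K$, let $b$ be $\mu$ times the product of the barycentric coordinates. Mapping to a reference simplex gives $(\mu,b)_K\ge c\|\mu\|_{0,K}^2$ and $|b|_{1,K}\le Cr_K^{-1}\|\mu\|_{0,K}$, with constants depending only on $d$. Summation over $K$ proves the claim.

*The convex case of part 3.* On a convex domain, the Neumann solution satisfies $\|D^2y_\mu\|_0\le\|\mu\|_0$ [13, Chapter 3]. The claim follows from (5) and the local interpolation error estimate. ∎
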